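# Pairwise Independence Will Not Save You: The Price of Privacy Under $k$-wise Independent Tuples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Differential privacy (DP) limits inference about a user when the tuples of a database are mutually independent. Dependent differential privacy (DDP) extends this protection to dependent tuples, and its mechanism sets the noise from coefficients that measure each pair of tuples. In this paper, we ask what privacy costs when all such measurements find nothing: any $k$ of the $n$ tuples are independent, and no more is known. We answer the question for sum queries, over all mechanisms. First, we give attacks showing that vanishing dependence coefficients certify nothing, and that Laplace noise is far from optimal at every safe scale. Second, we design a band-limited noise under which bounded independence and full independence give nearly the same output density at every point. Finally, we determine the optimal mean squared error up to absolute constants. For a fixed budget it has order $n^2$ if $k=2$, order $n^{4/3}$ if $k=3,4$, and order $n/k$ if $k\ge5$. Over a wide range of small budgets it is asymptotic to $\pi^2n/(8k)$, whatever the budget.**

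## I. Introduction

Noisy sums are the basic tool for publishing statistics about sensitive data. The Laplace mechanism [7] releases a sum with squared error $2/\epsilon^2$, regardless of the size of the database. When tuples are dependent, however, an adversary may learn much more about a user than the budget $\epsilon$ suggests [12].

Liu, Chakraborty and Mittal [14] introduced DDP to address this risk. They assign a *dependence coefficient* $\rho_{ij}$ to each pair of tuples and scale Laplace noise by the sum of the coefficients. They also name *pairwise* independence as the assumption behind the usual guarantee. Measuring small groups is natural, since a curator has little hope of validating a joint law of all the tuples. This raises a question: **if independence has been verified for groups of $k$ tuples, how accurately can a sum be released?**

Group privacy and the Wasserstein mechanisms [18], [19] treat this setting as if one user could move the sum by $\Omega(n)$, even for $k$ as large as a small constant times $n$. We show that far less noise is needed, and determine how much. Our contributions are as follows:

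- **Inference Attacks:** We exhibit a database with all dependence coefficients zero on which the mechanism of [14] has privacy loss about $\epsilon n/2$. For general $k$, every safe Laplace mechanism has squared error at least of order $(n/k)^2/\log^2(en/k)$.

- **Band-Limited Perturbation:** We give an additive mechanism with squared error $O(n/k)$ for $k\ge5$ and fixed $\epsilon$. It satisfies pure DDP and needs no knowledge of the marginals. It extends, again optimally, to dependent models that are correct only on groups of $k$ tuples.

- **Optimality:** We prove matching lower bounds for all $2\le k\le n$ and $1/n\le\epsilon\le1$ (Theorem 2). Five is the least $k$ for which the cost of privacy is of the order of the sampling variance. We also find the asymptotic constant, $\pi^2/8$ (Theorem 3).

## II. Preliminaries

### A. Dependent Differential Privacy

A database is a vector $D\in\mathcal X^n$, where $\mathcal X\subset[0,1]$ is finite and contains $0$ and $1$. The query is $Q(D)=\sum_iD_i$. We use DDP in the form applied in [14, Section VI-B], which is an instance of Pufferfish privacy [13].

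**Definition 1.** *A mechanism $\mathcal A$ is $\epsilon$-DDP for a class of distributions if, whenever $D$ has a distribution in the class,*
$$P(\mathcal A(D)\in\mathcal E\mid D_i=a)\le e^\epsilon P(\mathcal A(D)\in\mathcal E\mid D_i=b)$$
*for all $i$, all events $\mathcal E$, and all values $a,b$ of positive probability.*

The coefficient $\rho_{ij}$, defined in [14, Eq. 14], is a normalized log-likelihood ratio of a noisy copy of $D_j$ under two values of $D_i$. It vanishes when $D_i$ and $D_j$ are independent. The dependent perturbation mechanism (DPM) adds Laplace noise of scale $\max_i\sum_j\rho_{ij}/\epsilon$, where $\rho_{ii}=1$.

### B. Notation and Known Facts

The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. We write $\langle u\rangle=1+|u|$, so that $\langle u+v\rangle\le\langle u\rangle\langle v\rangle$. We use three known facts.

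- **(F1)** If $S$ is a sum of at most $n$ independent $[0,1]$-valued variables, then $E(S-ES)^q\le(qn)^{q/2}$ for even $q$. This follows by integrating Hoeffding's inequality.
- **(F2)** A real function of degree at most $d$ on the uniform Boolean cube satisfies $\|f\|_2\le e^d\|f\|_1$ [17, Theorem 9.22].
- **(F3)** If the characteristic function of a real random variable $Z$ vanishes outside $[-1,1]$, then $EZ^2\ge\pi^2$ (Bohman [2]; see also [8]).

## III. Adversarial Model

We begin with an adversary whose knowledge is invisible to pairwise measurements.

*Example 1:* Let $m=n-1$ be even and let $D_1$ be a fair bit. If $D_1=0$, the other tuples form a uniformly random string of weight $m/2$. If $D_1=1$, they are all zeros with probability $1/m$, all ones with probability $1/m$, and a uniformly random string of weight $m/2$ otherwise.

Each other tuple is fair given $D_1$. These tuples are exchangeable and their sum has variance $m/4$, so they are uncorrelated. Thus the database is pairwise independent, and DPM outputs $Y=Q(D)+\mathrm{Lap}(1/\epsilon)$. However,
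$$P(Y\ge n\mid D_1=1)\ge\frac1{2m},\qquad P(Y\ge n\mid D_1=0)=\frac12e^{-\epsilon(n+1)/2}.$$
The privacy loss exceeds $\epsilon n/2-\log n$. Hence [14, Theorem 9], with the coefficients of its Eq. 14, fails for general databases. This motivates the following model.

**Definition 2.** *Let $\mathcal P_k$ be the class of distributions on $\mathcal X^n$, with arbitrary marginals, under which any $k$ tuples are mutually independent. The* error *of a mechanism is $\max_xE(\mathcal A(x)-Q(x))^2$. Let $\mathrm{OPT}(n,k,\epsilon)$ be the infimum of the error over all mechanisms that are $\epsilon$-DDP for $\mathcal P_k$.*

The adversary knows the joint distribution, while the curator knows only that it lies in $\mathcal P_k$. Throughout, $2\le k\le n$ and $1/n\le\epsilon\le1$. We put $m=n-1$ and let **$r$ be the largest even integer smaller than $k$**.

The class $\mathcal P_k$ contains the distributions in which only one tuple is random. Therefore $\epsilon$-DDP for $\mathcal P_k$ implies $\epsilon$-DP.

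## IV. Inference Attacks Under Bounded Independence

In this section $\mathcal A$ is $\epsilon$-DDP for $\mathcal P_k$. Both attacks use binary tuples and target $D_1$. Let $S=D_2+\dots+D_n$ and let $U$ be uniform on $\{0,1\}^m$. Write $\mathcal A(a,\nu)$ for the output law when $D_1=a$ and the other tuples have law $\nu$. A law is *$d$-wise uniform* if any $d$ of its bits are uniform.

### A. Attack 1 (Rare Values)

Let $\nu$ be $(k-1)$-wise uniform and let $0<w<2^{-m}$. With probability $w$, set $D_1=0$ and draw the other tuples from $\nu$. Otherwise set $D_1=1$ and draw them from $(U-w\nu)/(1-w)$. Both conditional laws are $(k-1)$-wise uniform and their mixture is $U$, so this distribution lies in $\mathcal P_k$.

Letting $w\to0$ shows that $\mathcal A(0,\nu)$ and $\mathcal A(1,U)$ agree within a factor $e^\epsilon$. Applying this also with $\nu=U$ gives
$$e^{-2\epsilon}\mathcal A(0,U)\le\mathcal A(0,\nu)\le e^{2\epsilon}\mathcal A(0,U).\tag{1}$$

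This forces output probabilities to be nearly polynomial in the count. Let $Y_s$ be the output when $D_1=0$ and the other tuples are uniform among strings of weight $s$. Let $\bar Y\sim\mathcal A(0,U)$.

**Lemma 1.** *Let $k\ge3$ and let $F:\mathbb R\to[0,1]$ be measurable. Put $g(s)=EF(Y_s)$ and $\bar g=EF(\bar Y)$. There is a polynomial $p$ of degree at most $k-1$ such that*
$$|g(s)-p(s)|\le16\epsilon(e^3\tau)^r\bar g\qquad\text{and}\qquad g(s)\le16(e^3\tau)^r\bar g$$
*for all $\tau\ge1$ and all $s\in\{0,\dots,m\}$ with $|2s-m|\le\tau\sqrt{mr}$.*

The proof is in Appendix A.

### B. Attack 2 (Periodic Patterns)

Here the value of $D_1$ sets the phase of an oscillation in the law of $S$. No group of $k$ tuples detects a sufficiently fast oscillation, so the mechanism must erase it.

**Lemma 2.** *Let $D$ be uniform on $\{0,1\}^n$, let $Y=\mathcal A(D)$, and put $d=k-1$. If $t\in(0,\pi)$ and $v\ge0$ satisfy $\sqrt m\tan(t/2)=\sqrt{2d}\cosh v$, then*
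$$\big|Ee^{\mathrm it(Y-S)}\big|\le\frac\epsilon2+2\beta,\qquad\beta=\exp\Big(\frac{d^2\cosh^4v}{m}-\frac d2(\sinh2v-2v)\Big).$$

The proof is in Appendix B.

### C. Consequence for Laplace Noise

**Theorem 1.** *If $k\ge3$ and $Q(D)+\mathrm{Lap}(b)$ is $\epsilon$-DDP for $\mathcal P_k$, then $b\ge cn/(k\log(en/k))$.*

*Proof:* DP forces $b\ge1$. Let $F$ be the indicator of $[m,\infty)$. Then $g(m)=\frac12$ and $\bar g=\frac12\big(\frac{1+e^{-1/b}}2\big)^m\le\frac12e^{-m/(4b)}$. Lemma 1 with $\tau=\sqrt{m/r}$ gives $m/(4b)\le\log16+r\log(e^3\sqrt{m/r})$. ■

## V. The Price of Bounded Independence

We now state our main results.

**Theorem 2.** *For all $2\le k\le n$ and $1/n\le\epsilon\le1$,*
$$\mathrm{OPT}(n,k,\epsilon)\asymp\begin{cases}n^2,&k=2,\\[2pt](n^2/\epsilon)^{2/3},&k=3,4,\\[2pt]\dfrac nk\,\epsilon^{-2/r}+\epsilon^{-2},&k\ge5.\end{cases}$$

**Theorem 3.** *Along any sequence of parameters with $\epsilon\to0$, $\log(1/\epsilon)=o(k)$ and $k=o(n\epsilon^2)$,*
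$$\mathrm{OPT}(n,k,\epsilon)=(1+o(1))\,\frac{\pi^2}{8}\cdot\frac nk.$$

In the range of Theorem 3, tightening the budget costs nothing to first order. We prove the lower bounds here and the upper bounds in Section VI.

### A. Lower Bounds for Theorem 2

Let $\mathcal A$ be $\epsilon$-DDP for $\mathcal P_k$, with finite error $R$.

*1) The DP bound:* Let $j=\lfloor1/\epsilon\rfloor$, and let $Y$ be the output on a binary database with $j$ ones. Comparison with the zero database gives $EY^2\le eR$. Thus $j^2\le2(1+e)R$, and
$$R\ge c\epsilon^{-2}\ge c.\tag{2}$$
We may therefore assume that $n$ exceeds any given constant. Put $h=\lceil10\sqrt R\,\rceil$, so that $h\le C\sqrt R$. We also have
$$E(\bar Y-m/2)^2\le2R+m/2.\tag{3}$$

*2) The case $k=2$:* The uniform law on the two constant strings is $1$-wise uniform. By (1) and (3), $E(Y_m-m/2)^2\le2e^2(2R+m/2)$. Since $E(Y_m-m)^2\le R$, we get $m^2\le C(R+m)$. Hence $R\ge cn^2$.

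*3) The cases $k=3,4$:* If $h>m/100$, then $R\ge cn^2$, which suffices. Otherwise let $s$ be a multiple of $h$ in $[0.7m,0.9m]$, and let $F$ be the indicator of $I_s=(s-h/2,s+h/2)$. Chebyshev's inequality gives $g(s)\ge0.96$ and $g(s\pm h)\le0.04$. Consequently
$$g(s-2h)-4g(s-h)+6g(s)-4g(s+h)+g(s+2h)\ge5.$$
This expression vanishes for polynomials of degree at most three. Lemma 1 with $\tau=\sqrt{m/2}$ therefore gives $P(\bar Y\in I_s)\ge c/(\epsilon m)$.

There are at least $m/(10h)$ such intervals, and they are disjoint. So $P(\bar Y\ge0.6m)\ge c/(\epsilon h)$. By (3), $h(R+m)\ge cm^2/\epsilon$, and hence $R+m\ge c(m^2/\epsilon)^{2/3}$. The term $m$ is negligible for large $n$.

*4) The case $k\ge5$:* Put $\tau=e^{-3}(64\epsilon)^{-1/r}$.

Suppose first that $\tau<1$. Then $\epsilon^{-1/r}\le C$, and it suffices to prove $R\ge cn/k$. If $k-1>m/100$, this follows from (2). Otherwise apply Lemma 2 with $v=3/2$, for which $\beta\le e^{-3}$ and $t\le C\sqrt{k/n}$. We obtain
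$$1-\tfrac12t^2E(Y-S)^2\le E\cos t(Y-S)\le0.6.$$
Since $E(Y-S)^2\le2R+2\le CR$, the bound follows.

Suppose now that $\tau\ge1$. Take $F(y)=\cos^2(\pi y/(2h))$. Then $g(jh)$ is within $\pi^2R/(4h^2)<0.1$ of $1$ for even $j$, and of $0$ for odd $j$. By Lemma 1, $|g-p|\le1/4$ at the integers of an interval of length $\Lambda=\min(m,\tau\sqrt{mr})$. Thus $p-1/2$ alternates in sign at the multiples of $h$ in that interval. Its degree is at most $k-1$, so $\lfloor\Lambda/h\rfloor\le k$, and
$$R\ge c\,\frac nk\min\Big(\frac nk,\ \epsilon^{-2/r}\Big).$$
If $n/k\ge\epsilon^{-2/r}$, this and (2) give the claim. If not, then $(n/k)\epsilon^{-2/r}\le\epsilon^{-2}$, and (2) alone suffices. ■

### B. Lower Bound for Theorem 3

The hypotheses imply $k\to\infty$ and $k/n\to0$. Put $T=\sqrt{8k/n}$. Suppose that, along a subsequence, there are mechanisms that are $\epsilon$-DDP for $\mathcal P_k$ and satisfy $T^2R\le\kappa<\pi^2$.

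With $Y$ as in Lemma 2, let $Z=T(Y-S)$. Then $EZ^2\le T^2(\sqrt R+1)^2\le\kappa+o(1)$. A further subsequence converges in law to some $Z_\infty$ with $EZ_\infty^2\le\kappa$.

Fix $u>1$ and apply Lemma 2 with $t=uT$. Then $\cosh v\to u$, so $\beta\to0$. Hence $Ee^{\mathrm iuZ_\infty}=0$. By conjugation the same holds for $u<-1$, which contradicts (F3). ■

## VI. Mechanism Design

### A. Baseline Approach

Group privacy calibrates noise to a shift of $n$. The Wasserstein mechanism [19] and its general-noise version [18] replace $n$ by the largest $\infty$-Wasserstein distance between conditional laws of the query.

For $k\le cn$ this saves only a constant factor. There is a $(k-1)$-wise uniform $\nu$ supported on weights $m/2\pm O(\sqrt{km})$ [3], while the other conditional law in Attack 1 has full support. The distance is therefore $\Omega(n)$.

### B. Our Band-Limited Perturbation Mechanism

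Instead of coupling the conditional laws, we use the fact that they share their first $r$ moments.

Let $S$ be a sum of at most $n$ variables in $\mathcal X$ that are $r$-wise independent. Let $S'$ be a sum of independent variables with the same marginals. We call an independent noise $N$ a *mask* if, for every such pair, the density of $S+N$ is everywhere within a factor $1\pm\epsilon/5$ of the density of $S'+N$.

**Lemma 3.** *If $N$ is a mask, then $\mathcal A(D)=Q(D)+N+\mathrm{Lap}(2/\epsilon)$ is $\epsilon$-DDP for $\mathcal P_k$.*

*Proof:* Given $D_i=a$, the other tuples are $r$-wise independent, and their marginals do not depend on $a$. The output density is thus within a factor $1\pm\epsilon/5$ of that of $a+S'+N+\mathrm{Lap}(2/\epsilon)$. Changing $a$ alters the latter by a factor at most $e^{\epsilon/2}$. Finally, $(1+\epsilon/5)/(1-\epsilon/5)\le e^{\epsilon/2}$. ■

A mask needs heavy tails to defeat Attack 1, and must suppress high frequencies to defeat Attack 2. With $\operatorname{sinc}u=(\sin u)/u$, define the even density
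$$\psi(u)\ \propto\ \operatorname{sinc}^4\frac{u+\pi}4+\operatorname{sinc}^4\frac{u-\pi}4.$$
Since $\operatorname{sinc}u=\frac12\int_{-1}^1e^{\mathrm itu}\,dt$, integration by parts bounds sinc and each of its derivatives by $\min(1,2/|u|)$. Differentiating either term of $\psi$ a total of $j$ times produces $4^j$ products, each with a factor $4^{-j}$. Using also $\sin^4+\cos^4\ge\frac12$, we get
$$\psi(u)\ge c\langle u\rangle^{-4},\qquad|\psi^{(j)}(u)|\le C\langle u\rangle^{-4}\quad\text{for all }j\ge0.\tag{4}$$

**Lemma 4.** *Let $p\in\{2,4\}$ and $r\ge p$. Suppose $f\in C^r(\mathbb R)$ satisfies $|f^{(j)}(u)|\le K\langle u\rangle^{-p}$ for $0\le j\le r$. If $W$ and $W'$ have the same first $r$ moments, then for all $y$,*
$$|Ef(y-W)-Ef(y-W')|\le CKr^p\,\frac{EW^r}{r!}\,\langle y\rangle^{-p}.$$

The proof is in Appendix C. The error decays at the same rate as $\psi$, which yields a multiplicative guarantee.

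**Lemma 5.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $r\ge4$ and $0<\delta\le1$. Suppose that random variables $S,S'$ have the same first $r$ moments, and that $E(S-\theta)^r\le(rV)^{r/2}$ for some $\theta\in\mathbb R$ and $V>0$. Put $T=c_0\delta^{1/r}\sqrt{r/V}$, and let $Z\sim\psi$ be independent of them. Then the density of $S+Z/T$ is everywhere within a factor $1\pm\delta$ of that of $S'+Z/T$.*

*Proof:* Let $W=T(S-\theta)$ and $W'=T(S'-\theta)$. Then $EW^r\le\delta(c_0r)^r$, so $E|W'|\le r$. By (4) and Jensen's inequality,
$$E\psi(y-W')\ge c\langle y\rangle^{-4}E\langle W'\rangle^{-4}\ge cr^{-4}\langle y\rangle^{-4}.\tag{5}$$
By Lemma 4 and $r!\ge(r/e)^r$, the relative error is at most $Cr^8(ec_0)^r\delta$. For small $c_0$ this is at most $\delta$ for every $r\ge4$. ■

### C. Utility and Privacy Guarantees

*1) Upper bounds for Theorem 2:* For $k=2$, output $0$.

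For $k\ge5$, apply Lemma 5 with $\delta=\epsilon/5$ and, by (F1), with $V=n$. Then $Z/T$ is a mask. The mechanism of Lemma 3 has error $CT^{-2}+8\epsilon^{-2}$, as required.

For $k=3,4$, let $\gamma=(n\epsilon)^{-1/3}\le1$. Let $Z$ have density $f=(1-\gamma)\psi+\gamma\chi$, where $\chi$ is the standard Cauchy density. Then $f(u)\ge c\gamma\langle u\rangle^{-2}$, and Lemma 4 applies with $p=r=2$ and $K=C$.

Take $T^2=c_1\epsilon\gamma/n$ for a small constant $c_1$. The centered sums, multiplied by $T$, have second moment at most $T^2n\le1$. Arguing as in (5), the relative error is at most $CT^2n/\gamma\le\epsilon/5$. So $Z/T$ is a mask. Clipping the output to $[0,n]$ preserves DDP and gives error at most
$$2E\min(n^2,Z^2/T^2)+16\epsilon^{-2}\le C\big(T^{-2}+\gamma n/T+\epsilon^{-2}\big)\le C(n^2/\epsilon)^{2/3}.\qquad■$$

*2) Upper bound for Theorem 3:* Taylor expansion loses a constant factor in the usable range of frequencies. The next lemma, proved in Appendix D, reaches the frequency at which Attack 2 begins.

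**Lemma 6.** *Let $\ell\ge1$ and $0<\gamma<1$. Let $S$ be a sum of $(2\ell+2)$-wise independent, finitely valued real variables, with $\operatorname{Var}S\le V$. Let $S'$ be a sum of independent variables with the same marginals. If $t^2V\le4(1-\gamma)\ell$, then*
$$|Ee^{\mathrm itS}-Ee^{\mathrm itS'}|\le4(\ell+1)e^{-\gamma^2\ell/4}.$$

Fix $\gamma\in(0,\frac12)$. By approximating $\sqrt2\cos\pi t$, choose a smooth, real, even $\omega$ supported in $(-\frac12,\frac12)$, with $\|\omega\|_2=1$ and $\|\omega'\|_2^2\le\pi^2+\gamma$. Define
$$\phi(u)=\frac1{2\pi}\Big|\int\omega(t)e^{\mathrm itu}\,dt\Big|^2.$$
This is an even Schwartz density of variance $\|\omega'\|_2^2$. Its characteristic function $\omega*\omega$ vanishes outside $[-1,1]$. Set
$$\ell=\frac r2-1,\qquad T_0^2=\frac{16(1-\gamma)\ell}n,\qquad T_1=c_0(\epsilon/10)^{1/r}\sqrt{r/n}.$$
Since $\epsilon^{1/r}\to1$, eventually $T_0\asymp T_1\asymp\sqrt{k/n}$ and $r\ge8$. Draw $Z_0\sim\phi$ and $Z_1\sim\psi$. Let $N=Z_0/T_0$ with probability $1-\gamma$, and $N=Z_1/T_1$ otherwise. We claim that $N$ is eventually a mask.

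The second component has relative error at most $\epsilon/10$ by Lemma 5. For the first, let $W=T_0(S-ES)$ and $W'=T_0(S'-ES)$, and put
$$\Delta(y)=|E\phi(y-W)-E\phi(y-W')|.$$
Fourier inversion and Lemma 6 with $V=n/4$ give $\Delta(y)\le re^{-\gamma^2\ell/4}$.

Also, $\phi(y-W)\le C_\gamma\langle W\rangle^8\langle y\rangle^{-8}$, where $C_\gamma$ depends only on $\gamma$. By (F1) and matching moments, $E\langle W\rangle^8$ and $E\langle W'\rangle^8$ are at most $Cr^4$. Thus $\Delta(y)\le C_\gamma r^4\langle y\rangle^{-8}$. The geometric mean of the two bounds gives
$$\Delta(y)\le C_\gamma r^3e^{-\gamma^2\ell/8}\langle y\rangle^{-4}.$$

By (5) and $T_0\asymp T_1$, the density of $W'+T_0N$ is at least $c\gamma r^{-4}\langle y\rangle^{-4}$. So the first component adds relative error at most $C_\gamma r^7e^{-\gamma^2\ell/8}$. This is eventually below $\epsilon/10$, because $\log(1/\epsilon)=o(k)$. The claim follows.

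By Lemma 3,
$$\mathrm{OPT}\le\frac{\pi^2+\gamma}{T_0^2}+\frac{C\gamma}{T_1^2}+\frac8{\epsilon^2}=\Big(\frac{\pi^2}8+O(\gamma)+o(1)\Big)\frac nk.$$
Letting $\gamma\to0$ completes the proof. ■

### D. Implications for Dependent Models

The mask also protects a curator whose model does contain dependence. We formalize the *dependence size* of [14] as follows. A model has dependence size $L$ if there is a graph on the tuples, of maximum degree at most $L-1$, such that disjoint sets with no edge between them are independent. Let $\mathcal P_{k,L}$ consist of all distributions that agree with some such model on every group of $k$ tuples.

**Theorem 4.** *Let $n'=\lfloor n/L\rfloor$, $5\le k\le n'$ and $1/n'\le\epsilon\le1$. The optimal error under $\epsilon$-DDP for $\mathcal P_{k,L}$ is, up to absolute constants,*
$$\frac{nL}k\,\epsilon^{-2/r}+\frac{L^2}{\epsilon^2}.$$

*Proof:* Fix $i$, and let $G$ be the sum of the tuples other than $i$ and its neighbors. Under the model, $G$ is independent of $D_i$, and $0\le Q-G\le L$. The conditional laws of $Q$ can thus be coupled within distance $L$. So $Q+\mathrm{Lap}(2L/\epsilon)$ is $(\epsilon/2)$-DDP for the model.

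A proper $L$-coloring splits $G$ into $L$ sums of independent tuples. By (F1), Minkowski and Cauchy–Schwarz, $\|G-EG\|_r\le\sqrt{rnL}$. Hence $\|Q-EG\|_r\le2\sqrt{rnL}$ conditionally on $D_i=a$.

The first $r$ conditional moments of $Q$ are the same under the true distribution and the model. Apply Lemma 5 with $V=4nL$ and $\delta=\epsilon/5$. As in Lemma 3, $Q+Z/T+\mathrm{Lap}(2L/\epsilon)$ is $\epsilon$-DDP, and it has the stated error.

Conversely, take $n'$ tuples that are $k$-wise independent, repeat each $L$ times, and pad with zeros. The resulting law lies in $\mathcal P_{k,L}$. The error is therefore at least $L^2\,\mathrm{OPT}(n',k,\epsilon)$, and Theorem 2 applies. ■

## VII. Related Work

Kifer and Machanavajjhala [12], [13] identified the effect of dependence on DP and introduced Pufferfish privacy. Ghosh and Kleinberg [9] bounded the leakage of DP mechanisms under positive affiliation and under a Dobrushin-type condition. They also observed that pairwise correlations can be misleading. Song et al. [19] and Pierquin et al. [18] calibrated noise to transport distances, and proved robustness for priors that are close in max-divergence or Rényi divergence. These hypotheses concern the whole joint law, and bounded independence does not supply them. To our knowledge, the optimal error under bounded independence has not been studied. Polynomially decaying noise appears in pure DP in the work of Nissim et al. [16].

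Several of our tools come from pseudorandomness. The duality in Lemma 1 is standard [1]. Its growth estimate is a dual form of the tail lower bounds of Bun and Steinke [4] and Derksen et al. [5]. Combining a band-limited kernel with Taylor expansion is the FT-mollification method [6], [11]. There the kernel is a proof device and the error is additive. Here it is the released noise, and the error must be multiplicative at every output.

The order $\sqrt{k/n}$ of the critical frequency is known. See [10], [11] for bounds on characteristic functions, and Boppana et al. [3] for $k$-wise uniform laws supported on a residue class. Lemmas 2 and 6 locate it at $\sqrt{8k/n}$, a constant we have not seen elsewhere. The maximum-principle step in Lemma 2 follows the theory of weighted polynomials of Mhaskar and Saff [15]. The extremal kernel that $\phi$ approximates is due to Bohman [2].

## VIII. Discussions and Limitations

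- The small-$k$ rates and the factor $\epsilon^{-2/r}$ in the lower bounds use rare secret values. The lower bound of Theorem 3 needs only fair bits, and only accuracy on a uniformly random database.
- An adversary who also knows $j\le k-2$ tuples faces a $(k-j)$-wise independent database, so the mechanism should be run with $k-j$. Our mechanisms also satisfy DP, which covers an adversary who knows all other tuples. We claim nothing between these cases.
- We treat one scalar sum and exact agreement on groups of $k$ tuples. Repeated queries, vector queries and approximate agreement remain open.

## IX. Conclusion

Pairwise measurements of dependence cannot certify privacy, and pairwise independence alone permits no useful release of a sum. Five-wise independence brings the optimal error down to the order of the sampling variance. Beyond that point the cost of unverified dependence falls as $n/k$, with asymptotic constant $\pi^2/8$, and band-limited noise attains it.

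## Appendix

### A. Proof of Lemma 1

Let $B\sim\mathrm{Bin}(m,\frac12)$. An exchangeable law on $\{0,1\}^m$ is $(k-1)$-wise uniform if its weight has the same first $k-1$ moments as $B$. By (1), the mean of $g$ under any such weight distribution lies in $[e^{-2\epsilon}\bar g,e^{2\epsilon}\bar g]$.

Linear programming duality gives polynomials $p_\pm$ of degree at most $k-1$, with $p_-\le g\le p_+$ on $\{0,\dots,m\}$, such that
$$Ep_+(B)\le e^{2\epsilon}\bar g\le8\bar g,\qquad E(p_+-p_-)(B)\le2\sinh(2\epsilon)\bar g\le8\epsilon\bar g.$$
Take $p=p_+$. Both claims follow by applying the next bound to $q=p_+-p_-$ and to $q=p_+$. If $q\ge0$ on $\{0,\dots,m\}$ and $\deg q\le r+1$, then
$$q(s)\le2(e^3\tau)^rEq(B)\quad\text{whenever }|2s-m|\le\tau\sqrt{mr}.\tag{6}$$

To prove (6), let $\tilde q(s)=q(s)+q(m-s)$. It dominates $q$ and has mean $2Eq(B)$. Its degree is at most $r$, since it is symmetric about $m/2$ and $r$ is even.

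View $\tilde q$ as a function of $x\in\{\pm1\}^m$ with $\sum_lx_l=2s-m$. Expand it as $\sum_{j\le r}a_je_j(x)$ in elementary symmetric polynomials. By (F2),
$$\Big(\sum_ja_j^2\binom mj\Big)^{1/2}\le2e^rEq(B).$$
For complex $z$ we have $\prod_l|1+zx_l|\le\exp(|z||2s-m|+m|z|^2/2)$. Cauchy's estimate on the circle $|z|=\tau^{-1}\sqrt{r/m}$ gives, for $j\le r$,
$$|e_j(x)|\le e^{3r/2}\tau^j(m/r)^{j/2}\le e^{3r/2}\tau^r\binom mj^{1/2}.$$
Cauchy–Schwarz and $\sqrt{r+1}\le e^{r/2}$ now yield (6). ■

### B. Proof of Lemma 2

We first show that every complex function $p$ of degree at most $d$ on $\{0,1\}^m$ satisfies
$$|E_U[p\,e^{-\mathrm itS}]|\le\beta\,E_U|p|.\tag{7}$$
Normalize so that $E_U|p|=1$, put $x_j=1-2D_j$, and define
$$P(z)=E_U\Big[p\prod_{j=2}^n\big(1+\mathrm izx_j/\sqrt m\big)\Big].$$
This polynomial has degree at most $d$. For real $z$ it satisfies $|P(z)|\le(1+z^2/m)^{m/2}\le e^{z^2/2}$. Therefore the entire function
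$$w\mapsto w^d\,P\big(\sqrt{d/2}\,(w+w^{-1})\big)\,e^{-d(1+w^2)/2}$$
has modulus at most $1$ on the unit circle, and hence on the unit disc. Evaluating at $w=e^{-v}$, with $z=\sqrt{2d}\cosh v$, gives
$$|P(z)|\le\exp\Big(\frac{z^2}2-\frac d2(\sinh2v-2v)\Big).$$
Since $z=\sqrt m\tan(t/2)$, the left side of (7) equals $|P(z)|(1+z^2/m)^{-m/2}$. The last factor is at most $\exp(-z^2/2+z^4/(4m))$, which proves (7).

By (7) and the Hahn–Banach theorem, there is a function $u$ with $\|u\|_\infty\le\beta$ such that $H=e^{-\mathrm itS}-u$ is orthogonal to all functions of degree at most $d$. For real $\alpha$, put $f=\operatorname{Re}(e^{\mathrm i\alpha}H)/(1+\beta)$. The laws $\nu_\pm=(1\pm f)U$ are $(k-1)$-wise uniform and average to $U$.

Assigning them to the two values of a fair bit $D_1$, in either order, gives a distribution in $\mathcal P_k$. Hence
$$\mathcal A(0,\nu_+)+\mathcal A(1,\nu_+)\le e^\epsilon\big(\mathcal A(1,\nu_-)+\mathcal A(0,\nu_-)\big).$$
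For a uniform database this says $E[1+f\mid Y]\le e^\epsilon E[1-f\mid Y]$ almost surely. Equivalently, $E[f\mid Y]\le\tanh(\epsilon/2)$. Taking all rational $\alpha$ gives $|E[H\mid Y]|\le(1+\beta)\tanh(\epsilon/2)$.

Thus $|E[e^{-\mathrm itS}\mid Y]|\le\epsilon/2+2\beta$. Multiplying by $e^{\mathrm itY}$ and averaging proves the lemma. ■

### C. Proof of Lemma 4

Taylor polynomials of degree $r-1$ have equal expectations under $W$ and $W'$. It therefore suffices to prove
$$\Big|f(y-w)-\sum_{j<r}f^{(j)}(y)\frac{(-w)^j}{j!}\Big|\le CKr^p\frac{|w|^r}{r!}\langle y\rangle^{-p}.$$
If $|y|\le2r$ or $|w|\le|y|/2$, then every $u$ between $y$ and $y-w$ satisfies $\langle y\rangle\le3r\langle u\rangle$. The Lagrange remainder gives the bound.

Otherwise $|w|>|y|/2>r$, so $|w|^j/j!$ increases in $j$ for $j\le r$. Each of the $r$ Taylor terms is then at most $K\langle y\rangle^{-p}|w|^r/r!$ in absolute value. Moreover $\langle y\rangle\le3|w|$, so
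$$|f(y-w)|\le K\le K\,3^p|w|^p\langle y\rangle^{-p}\le3^pp!\,K\frac{|w|^r}{r!}\langle y\rangle^{-p}.\qquad■$$

### D. Proof of Lemma 6

We may assume $t\ge0$ and $S=\sum_j\xi_j$ with each $\xi_j$ centered. Let $\nu$ be the joint law and $\lambda$ the product of its marginals. All functions are defined on the support of $\lambda$, which contains that of $\nu$.

A function has degree at most $j$ if it is a sum of functions of at most $j$ coordinates each. Functions of degree at most $\ell+1$ have the same $L^2$ norm under $\nu$ and $\lambda$.

Let $\Pi_j$ be the projection of $L^2(\lambda)$ onto level $j$ of the Hoeffding decomposition, and let $\Pi=\sum_{j\le\ell}\Pi_j$. For $0\le s\le t/2$, put $\Phi_s=e^{\mathrm isS}$ and $P_s=\Pi\Phi_s$. We show that $P_s$ approximates $\Phi_s$ under both laws.

Multiplication by $S$ is self-adjoint and raises degree by at most one. It therefore connects only equal or adjacent levels, and
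$$\frac d{ds}\big(e^{-\mathrm isS}P_s\big)=\mathrm ie^{-\mathrm isS}\Gamma_s,\qquad\Gamma_s=(\Pi S-S\Pi)\Phi_s=\Pi_\ell S\Pi_{\ell+1}\Phi_s-\Pi_{\ell+1}S\Pi_\ell\Phi_s.\tag{8}$$
The function $\Gamma_s$ has degree at most $\ell+1$, so its norm under $\nu$ can be computed under $\lambda$.

Let $f=\sum_{|A|=\ell}f_A$ lie in level $\ell$. The component of $Sf$ on a set $B$ of size $\ell+1$ is $\sum_{j\in B}\xi_jf_{B\setminus\{j\}}$. By Cauchy–Schwarz,
$$\|\Pi_{\ell+1}Sf\|^2\le(\ell+1)\sum_B\sum_{j\in B}E\xi_j^2\,\|f_{B\setminus\{j\}}\|^2\le(\ell+1)V\|f\|^2.$$
The adjoint $\Pi_\ell S\Pi_{\ell+1}$ obeys the same bound.

Since $\Phi_s$ is a product of unimodular functions of single coordinates, $\|\Pi_j\Phi_s\|^2=P(M=j)$. Here $M$ is a sum of independent Bernoulli variables with means $\operatorname{Var}(e^{\mathrm is\xi_l})\le s^2E\xi_l^2$. Thus $EM\le s^2V\le(1-\gamma)\ell$, and Chernoff's bound gives
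$$P(M\ge\ell)\le\big((1-\gamma)e^\gamma\big)^\ell\le e^{-\gamma^2\ell/2}.$$
The two terms of $\Gamma_s$ are orthogonal, so $\|\Gamma_s\|^2\le(\ell+1)Ve^{-\gamma^2\ell/2}$.

Integrate (8) from $P_0=1$ and apply Minkowski's inequality. Under either law,
$$\|\Phi_{t/2}-P_{t/2}\|_2\le\frac t2\sqrt{(\ell+1)V}\,e^{-\gamma^2\ell/4}\le(\ell+1)e^{-\gamma^2\ell/4}=:\eta.$$
Also $\|P_{t/2}\|_2\le1$ under either law, so $|E\Phi_{t/2}^2-EP_{t/2}^2|\le2\eta$. Finally, $\Phi_{t/2}^2=e^{\mathrm itS}$, while $P_{t/2}^2$ has degree at most $2\ell$ and so has the same mean under both laws. The two characteristic functions therefore differ by at most $4\eta$. ■
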